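# Exponential Complexity of Merit Function Methods for Well-Conditioned Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** A system $F(x)=0$ in $\mathbb R^n$ is often solved by minimizing $f=\frac12\|F\|^2$. We determine the worst-case cost of halving the residual in this way when all singular values of $F'$ lie in $[1,\kappa]$, so that the root is the only stationary point of $f$. Without a bound on $F''$, deterministic methods need $\big((\kappa+1)^2/4\kappa\big)^{\Theta(n)}$ queries, up to a polynomial factor, for every $\kappa>1$. This holds even if they may use Newton and Gauss–Newton steps, although for $\kappa<2$ Khan's hybrid process solves the hard systems at a dimension-free linear rate. Randomized methods that use only local information on $f$ need $(c\kappa)^{n-1}$ queries, with an absolute constant $c>0$, while grid search needs at most $(5\kappa)^n$. If $\|F''\|\le h$ and the initial residual is one, then for every $\eta>0$ and all $\kappa\ge\kappa_0(\eta)$ they need $c_\eta\min\{h^{1-\eta},\exp(c_\eta n)\}$ queries, while the gradient method needs $O(\kappa^2+h)$. The lower bounds do not apply to methods that compare residual vectors at different points or use the residual vector as a search direction.

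**Keywords:** nonlinear equations; merit function; accelerated gradient methods; Picard–Mann hybrid process; oracle complexity

**MSC:** 65H10; 90C30; 90C60; 47H10

## 1. Minimization Schemes for Systems of Nonlinear Equations

We consider the system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

and its merit function

$$f(x)=\tfrac12\|F(x)\|^2. \tag{2}$$

Problem (1) can be passed, through (2), to any minimization method, for example to a scheme

$$x_{k+1}=x_k-t_k\gamma_k^{-1}\nabla f(x_k), \tag{3}$$

with a backtracking step $t_k$ and a scalar approximation $\gamma_k$ of the Hessian.

Stanimirović and Miladinović [2] introduced the class (3). Khan [3] proposed the hybrid fixed point process

$$y_k=(1-\alpha_k)x_k+\alpha_kGx_k,\qquad x_{k+1}=Gy_k,\qquad \alpha_k\in(0,1). \tag{4}$$

Petrović, Vučetić and Jovanović Spasojević [1] combined (4) with a modification of (3) and studied the resulting HmodADS method on uniformly convex functions. They name the solution of (1) through (2) as its intended application, and mention global–local search strategies as another.

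For uniformly convex functions, the classical linear rate depends only on two bounds for the Hessian. The corresponding assumption for systems is

$$m\|v\|\le\|F'(x)v\|\le M\|v\|\qquad\text{for all }x,v\in\mathbb R^n. \tag{5}$$

Under (5) the root is unique, and $f$ satisfies the Polyak–Łojasiewicz inequality $\|\nabla f\|^2\ge2m^2f$ [4]. We ask whether some accelerated, hybrid or global–local method for (2) has a good rate under (5).

Earlier guarantees involve a Lipschitz constant $L$ of $F'$, through the Kantorovich number $h=L\|F(x_0)\|/m^2$. Nesterov [5] and Polyak and Tremba [6] showed that $O(h)$ Gauss–Newton or damped Newton steps reach the region of fast convergence. Yudin and Gasnikov [7] proved this order optimal for methods of Gauss–Newton type on uniformly nondegenerate systems. Yue, Fang and Lin [8] ruled out first-order acceleration on general Polyak–Łojasiewicz functions in high dimension. Lower bounds exponential in the dimension are known for global optimization [9], Brouwer fixed points [10] and approximately convex functions [11], where nothing like (5) is assumed.

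We show that, with $\kappa=M/m$, the answer is negative.

- For deterministic methods without a bound on $L$, the cost is exponential in $n$ for every $\kappa>1$. Theorem 1 gives the order of the exponent for all $\kappa$.
- For randomized methods that see only $f$, again without a bound on $L$, exhaustive search is optimal up to a factor $C^n\kappa$ (Theorem 2).
- For large fixed $\kappa$, no such method improves on the plain gradient method by more than a factor $O(h^\eta)$, already in dimension $O(\log h)$ (Theorem 3). Thus $h=\exp(O(n))$ is enough for exponential cost.

Several devices in the proofs are known. Resisting oracles go back to [9], and uninformative answers followed by the choice of a hidden direction are used for nonsmooth problems in [12]. The slow spiral is due to John [13]. Revealing random directions one at a time is standard [14]. The new task is to hide the root inside a diffeomorphism whose condition number is bounded independently of the dimension and of the number of queries.

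## 2. Merit Function Methods

Let $n\ge4$, $\kappa>1$ and $1\le h\le\infty$. We denote by $\mathcal S(n,\kappa,h)$ the set of $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ with

$$\|v\|\le\|F'(x)v\|\le\kappa\|v\|,\qquad\|F''(x)\|\le h,\qquad\|F(0)\|=1 .$$

Norms of derivatives are operator norms. A smooth system satisfying (5) is brought to this form by the rescaling

$$x\mapsto F(x_0+rx/m)/r,\qquad r=\|F(x_0)\|, \tag{6}$$

and then $h$ is its Kantorovich number.

A *method* chooses query points by an arbitrary rule from the previous answers. It may know $n,\kappa,h$. It *succeeds* when it queries a point with $\|F(x)\|\le\frac12$. We use two oracles.

- The *merit oracle* returns the germ of $f$ at the query point, and hence all derivatives of $f$ there. It covers (3), HmodADS, conjugate gradient, quasi-Newton and tensor methods for $f$, as well as multistart and annealing.
- The *Gram oracle* returns, at a query $x$, the germ at $(x,x)$ of $\langle F(x'),F(x'')\rangle$. This determines the germ of $f$ and also $F'^TF'$. Hence it also covers Newton, Gauss–Newton and Levenberg–Marquardt steps, with any line search or trust region rule based on $f$.

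Let $N_{\rm det}(n,\kappa)$ be the least number of Gram queries with which a deterministic method succeeds on all of $\mathcal S(n,\kappa,\infty)$. Let $N_{\rm ran}(n,\kappa,h)$ be the least number of merit queries with which a measurable randomized method succeeds with probability at least $\frac12$ on each member of $\mathcal S(n,\kappa,h)$. Put

$$\beta=\frac{(\kappa+1)^2}{4\kappa}.$$

The letters $c,C$ denote positive absolute constants, and $e$ is a fixed unit vector. We need the following known facts.

**Proposition 1.**

1. *(Hadamard [15].) A smooth map $F$ of $\mathbb R^n$ with $\|F'(x)^{-1}\|\le1/m$ everywhere is a diffeomorphism, and $F^{-1}$ is $1/m$-Lipschitz.*
2. *(McShane [16].) A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant.*
3. *If $w$ is uniform on the unit sphere of $\mathbb R^d$, $d\ge2$, and $\|u\|\le1$, then $\Pr\{|\langle w,u\rangle|\ge\gamma\}\le(1-\gamma^2)^{(d-1)/2}$ for $0<\gamma<1$.*
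4. *(Böröczky and Wintsche [17].) For $n^{-1/2}\le\gamma<1$ there is a set $\mathcal U$ of at most $Cn^2(1-\gamma^2)^{-(n-1)/2}$ unit vectors in $\mathbb R^n$ such that $\max_{u\in\mathcal U}\langle u,v\rangle\ge\gamma\|v\|$ for all $v$.*

For item 3 and $\|u\|=1$, note that $1-\langle w,u\rangle^2$ has density proportional to $y^{(d-3)/2}(1-y)^{-1/2}$, and the second factor is increasing.

By item 1, the root $x^*$ satisfies

$$\|x-x^*\|\le\|F(x)\|\le\kappa\|x-x^*\|. \tag{33}$$

We keep the label (33) for this estimate throughout.

**Proposition 2.** *Deterministic methods succeed on $\mathcal S(n,\kappa,h)$ with*

1. *$(5\kappa)^n$ values of $f$;*
2. *$Cn^3\beta^{Cn}$ values of $f$;*
3. *$3(\kappa^2+2h)+2$ gradients of $f$.*

**Proof.** (1) By (33), $\|x^*\|\le1$, and it suffices to query a $1/(2\kappa)$-net of the unit ball. There is one with at most $(1+4\kappa)^n$ points.

(2) For $\kappa\ge1.04$ this follows from item 1. Otherwise put $\gamma=\max\{8(\kappa^2-1),n^{-1/2}\}<0.66$, and take $\mathcal U$ from Proposition 1. Start with $p=0$, $r=1$, and repeat the following steps.

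1. For $u\in\mathcal U$ compute $E(u)=\big(f(p-ru)-f(p+ru)\big)/(2r)$.
2. If $E(u)\ge3\gamma r/8$ for some $u$, replace $p$ by $p+\gamma ru/4$.
3. Replace $r$ by $r\sqrt{1-\gamma^2/16}$.

We check that $\|x^*-p\|\le r$ is preserved. By (33),

$$|E(u)-\langle x^*-p,u\rangle|\le(\kappa^2-1)r\le\gamma r/8 .$$

If a move is made, then $\langle x^*-p,u\rangle\ge\gamma r/4$, so the new squared distance is at most $r^2(1-\gamma^2/16)$. Otherwise $\langle x^*-p,u\rangle<\gamma r/2$ for all $u\in\mathcal U$, so $\|x^*-p\|<r/2$.

After $O(\gamma^{-2})=O(n)$ rounds, $r\le1/(2\kappa)$ and the query $p$ succeeds. Finally, $|\mathcal U|\le Cn^2\exp(\gamma^2n)$ and $\gamma^2n\le1+Cn\ln\beta$.

(3) Let $r=\|F(x)\|\le1$, $g=\nabla f(x)$ and $t=1/(\kappa^2+2h)$. Then $\|g\|\ge r$ and $\|F(x)-tF'(x)g\|^2\le r^2-t\|g\|^2$. Therefore

$$\|F(x-tg)\|\le r-\frac{t\|g\|^2}{2r}+\frac{ht^2\|g\|^2}{2}\le r-\frac{t\|g\|^2}{4r}\le\Big(1-\frac t4\Big)r .$$

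So $\lceil3/t\rceil$ steps halve the residual. $\square$

## 3. Complexity on the Set of Well-Conditioned Systems

We first treat deterministic methods and then randomized ones.

**Theorem 1.** *Let $\kappa>1$ and $N<\beta^{(n-1)/4}$. For every deterministic method with the Gram oracle there is $F\in\mathcal S(n,\kappa,\infty)$ such that $\|F\|\ge1$ at each of the first $N$ queries. In addition, $Gx=x-\kappa^{-1/2}F(x)$ satisfies*

$$\|Gx-x^*\|\le(\kappa-1)\|x-x^*\|\qquad\text{for all }x. \tag{7}$$

*Consequently,*

$$\beta^{(n-1)/4}\le N_{\rm det}(n,\kappa)\le Cn^3\beta^{Cn}.$$

**Proof.** After a fixed dilation of the variable, we may construct $F$ with singular values in $[\kappa^{-1/2},\kappa^{1/2}]$ and take $G=I-F$. Put $K=(\kappa-1)/(2\sqrt\kappa)$, so that $1+K^2=\beta$.

*The answers.* We answer a query $x_i$ as if, near $x_i$, the system were

$$\Xi_i(x)=\sqrt{1+\|x_i\|^2}\;e+x-x_i .$$

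This determines all the queries. Add the point $x_0=0$ and remove repetitions. There are at most $N^2$ pairs of points.

*A hidden direction.* For a unit vector $w$, write $x=z+tw$ with $z\perp w$. If $w$ is uniform, then by Proposition 1 a fixed pair violates

$$|t_i-t_j|<K\|z_i-z_j\| \tag{8}$$

with probability at most $(1-K^2/\beta)^{(n-1)/2}=\beta^{-(n-1)/2}$. Hence some $w$ satisfies (8) for all pairs. Fix it.

The function $t\mapsto t+\sqrt{1+t^2}$ is 2-Lipschitz, and (8) is strict. So, on sufficiently small balls around the points $z_i$, the function with the constant values $t_i+\sqrt{1+t_i^2}$ is $2K$-Lipschitz. Extend it and mollify it at a smaller radius. This gives a smooth $2K$-Lipschitz function $\varphi$ on $w^\perp$ that takes the same constant values near the $z_i$. Define

$$F_0(z+tw)=z+(t-\varphi(z))w .$$

Its Jacobian is a shear of slope at most $2K$. So its singular values lie between $\sqrt\beta-K=\kappa^{-1/2}$ and $\sqrt\beta+K=\kappa^{1/2}$. Moreover, $F_0$ is a translation near each $x_i$, and

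$$\|F_0(x_i)\|^2=\|z_i\|^2+1+t_i^2=1+\|x_i\|^2 .$$

*Matching the germs.* Let $O_i=\exp(\Omega_i)$ be a plane rotation taking $e$ to $F_0(x_i)/\|F_0(x_i)\|$, where $\Omega_i$ is skew-symmetric and $\|\Omega_i\|\le\pi$. Choose $r$ so small that the balls $B(x_i,2r)$ are disjoint and $F_0$ is a translation on each. On $B(x_i,r)$, replace $F_0$ by

$$F(x)=F_0(x_i)+\exp\big(\tau(\ln\|x-x_i\|)\,\Omega_i\big)(x-x_i).$$

Here $\tau$ is smooth, equals 1 near $-\infty$, and vanishes on $[\ln r,\infty)$.

In this ball the singular values of $F'$ differ from 1 by at most $\pi\sup|\tau'|$. We choose $\tau$ so slowly varying that they lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Near $x_i$ we have $F=O_i\Xi_i$. Thus all the answers are correct for $F$, and $\|F(x_i)\|\ge1=\|F(0)\|$.

*Inequality (7).* Since $\varphi(0)=1$, the root of $F_0$ is $x^*=w$, and

$$\|x-F_0(x)-x^*\|=|\varphi(z)-\varphi(0)|\le2K\|x-x^*\| .$$

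The modification changes values by at most $2r$. It does so only at points with $\|x-x^*\|\ge\kappa^{-1/2}(1-r)$. Since $2K<\kappa-1$, inequality (7) holds for small $r$.

The upper bound is Proposition 2. $\square$

**Corollary 1.** *The quantity $N_{\rm det}(n,\kappa_n)$ is polynomially bounded in $n$ if and only if $\kappa_n-1=O(\sqrt{\ln n/n})$. For $\kappa<2$, process (4), applied from $x_0=0$ to any system of Theorem 1, gives $\|F(x_k)\|\le\kappa(\kappa-1)^k$.*

**Proof.** The first claim follows from $\beta=1+(\kappa-1)^2/(4\kappa)$. By (7), $\|y_k-x^*\|\le\|x_k-x^*\|$ and $\|x_{k+1}-x^*\|\le(\kappa-1)\|y_k-x^*\|$. Now apply (33). $\square$

Against a randomized method, the system must be chosen before the queries are made. We will squeeze almost all directions into a narrow cone and then translate along that cone. The origin then looks like a minimizer of $f$ from almost every direction. It is convenient to replace the norm by a gauge that is linear on the cone.

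Fix a smooth nonincreasing function $\psi$ that equals 1 on $(-\infty,1]$, vanishes on $[2,\infty)$, and has $|\psi'|\le2$. For $x\ne0$, put $\hat x=x/\|x\|$ and $a=\|\hat x-e\|$. Define

$$U(\alpha)=\{x\ne0:a<\alpha\},\qquad q(x)=\tfrac12a^2\psi(10a),\qquad\rho(x)=(1-q(x))\|x\|,$$

and $\rho(0)=0$. Then $0.98\|x\|\le\rho(x)\le\|x\|$ and $\|\nabla\rho\|\le2$. Also,

$$\rho(x)=\langle e,x\rangle\ \text{ on }U(1/10),\qquad\rho(x)=\|x\|\ \text{ outside }U(1/5).$$

For $A\ge16$ and $\ell\ge2$, let

$$\Gamma(x)=\big(1-q(x)(1-\psi(\|x\|))\big)x,$$

$$T_\ell(x)=x+\ell\,\psi\Big(\frac{\rho(x)}{A\ell}\Big)e,\qquad\sigma_\ell(s)=s+\ell\,\psi\Big(\frac s{A\ell}\Big).$$

Note that $\sigma_\ell(s)\ge\ell$ for $s\ge0$.

**Lemma 1.** *The maps $\Gamma$ and $T_\ell$ are smooth diffeomorphisms. Their first two derivatives and the inverses of their Jacobians are bounded by absolute constants. Furthermore:*

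1. *$\Gamma$ preserves rays, $0.98\|x\|\le\|\Gamma x\|\le\|x\|$, and $\|\Gamma x\|=\rho(x)$ for $\|x\|\ge2$;*
2. *$T_\ell x=x+\ell e$ if $\rho(x)\le A\ell$, and $T_\ell x=x$ if $\rho(x)\ge2A\ell$;*
3. *$\rho(T_\ell x)=\sigma_\ell(\rho(x))$ if $x\in U(1/10)$ or $\rho(x)\ge2A\ell$.*

**Proof.** Away from the origin, $q$ is a fixed smooth function of $\langle e,\hat x\rangle$. So its derivative of order $j\le2$ has norm at most $C\|x\|^{-j}$, in every dimension. Both maps are affine near the origin, which gives the bounds on the derivatives.

The map $\Gamma$ preserves rays and has radial derivative at least $0.9$. Also, $\|T_\ell'-I\|\le4/A\le1/4$. This bounds the inverse Jacobians.

Items 1 and 2 follow from the definitions. For item 3, adding a nonnegative multiple of $e$ preserves $U(1/10)$, and $\rho$ is linear there. $\square$

For $w\perp e$, write $\Omega_w=we^T-ew^T$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $n\ge4$ and $\kappa>1$,*

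$$(c\kappa)^{n-1}\le N_{\rm ran}(n,\kappa,\infty)\le(5\kappa)^n .$$

**Proof.** The upper bound is Proposition 2. For the lower bound, fix $0<\theta<1$ and an integer $P\ge2$.

*The squeeze.* For $\alpha\in[0,\pi]$, let

$$g(\alpha)=\alpha\big[\theta+(1-\theta)\psi(40(\pi-\alpha))\big].$$

Then $\theta\le g'\le C$, and $g(\alpha)=\theta\alpha$ for $\alpha\le\pi-1/20$. Near $\pi$ we have $g(\alpha)=\alpha$.

Let $H$ preserve the norm and move $x$ along its meridian. It changes the angle $\alpha$ between $x$ and $-e$ to

$$g_\lambda(\alpha)=(1-\lambda)\alpha+\lambda g(\alpha),\qquad\lambda=1-\psi(\|x\|).$$

The map $H$ is a smooth diffeomorphism, since $g_\lambda$ is affine near both poles and $\lambda=0$ near the origin. On each sphere its stretch factors are $g_\lambda'$ and $\sin g_\lambda/\sin\alpha$, which lie in $[c\theta,C]$. Its radial derivative is bounded and has radial component 1. Hence $\|H'\|\le C$ and $\|(H')^{-1}\|\le C/\theta$.

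If $\|x\|\ge2$ and the angle between $x$ and $-e$ exceeds $\pi\theta$, then $H^{-1}x\in U(1/10)$.

*The spiral.* Let $w_1,\dots,w_P$ be independent and uniform in the unit ball of $e^\perp$. Put $w(s)=w_1$ for $s\le1$ and $w(s)=w_P$ for $s\ge P$. For $j\le s\le j+1$, put

$$w(s)=\psi(s-j+1)w_j+\big(1-\psi(s-j+1)\big)w_{j+1}.$$

The map $W(x)=\exp(\Omega_{w(\ln\|x\|)})x$ rotates each sphere about the origin and is linear near the origin. Since $\|w'\|\le4$, both $W'$ and its inverse are bounded by $C$. With $A=16$ and $\ell=10\exp(P)$, define

$$F=\Gamma\circ T_\ell\circ\Gamma^{-1}\circ H^{-1}\circ W .$$

The singular values of $F'$ lie in $[c,C/\theta]$, so their ratio is at most $C_1/\theta$. Also, $\|F(0)\|=\ell$.

Say that $x$ *hits* if the angle between $Wx$ and $-e$ is at most $\pi\theta$. If $\|x\|>2$ and $x$ does not hit, then Lemma 1 gives

$$\|F(y)\|=\sigma_\ell(\|y\|)\ge\ell\qquad\text{for all }y\text{ near }x. \tag{9}$$

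Fix $x\ne0$. It hits when $\hat x$ is within angle $\pi\theta$ of $-\exp(-\Omega_w)e$, where $w=w(\ln\|x\|)$. The map $w\mapsto-\exp(-\Omega_w)e$ is the exponential map of the sphere at $-e$, and it is bi-Lipschitz on the unit ball. So a hit confines $w$ to a set of diameter at most $C\theta$.

One of the $w_j$ enters $w$ with coefficient at least $\frac12$. Conditioning on the others, we get

$$\Pr\{x\text{ hits}\}\le(C_2\theta)^{n-1},\qquad C_2\ge1. \tag{10}$$

*The run.* Fix the random choices of the method. We simulate $P-1$ queries $\xi_k$ as follows.

- If $\|\xi_k\|<\exp(k+1)$, answer truthfully. This answer depends only on $w_1,\dots,w_{k+1}$.
- Otherwise, answer with the germ of $\frac12\sigma_\ell(\|\cdot\|)^2$.

By induction, $\xi_k$ depends only on $w_1,\dots,w_k$. In the second case, $w(\ln\|\xi_k\|)$ involves only indices larger than $k$, so (10) applies conditionally. Thus, with probability at least $1-P(C_2\theta)^{n-1}$, no query of the second kind hits.

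On this event, (9) shows that the simulation is the true run and that all queries of the second kind fail. Queries of the first kind also fail, because they satisfy

$$\|F\|\ge0.98\big(\ell-\exp(P)/0.98\big)>\ell/2 .$$

Take $\theta=C_1/\kappa$, $P=\lfloor\frac14(C_2\theta)^{-(n-1)}\rfloor$ and $c=1/(8C_1C_2)$. If $c\kappa\le1$, the claim is trivial. Otherwise $\theta<1$ and $P\ge\max\{2,(c\kappa)^{n-1}\}$. The average probability of success within $P-1$ queries is at most $\frac14$, so the same bound holds for some fixed $F$. The rescaling (6) is the same for all these systems, and it places them in $\mathcal S(n,\kappa,\infty)$. $\square$

## 4. Complexity on the Subset of Systems with a Lipschitz Jacobian

The spiral in Theorem 2 uses a new length scale for each query, so its Kantorovich number is enormous. We now hide $P$ directions using only $O(\log P)$ scales. We compose $P$ maps, arranged so that only a bounded number of them distort a neighborhood of any given point.

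Fix an integer $B\ge2$ and put

$$\delta=\frac1{4B},\qquad A=8B,\qquad\Lambda=1000A .$$

Constants denoted by $C_B$ depend only on $B$. For a unit vector $w\perp e$, let $R_w=\exp(\frac\pi2\Omega_w)$. This rotation takes $e$ to $w$ and $w$ to $-e$. It fixes all vectors orthogonal to both.

**Lemma 2.** *For every unit vector $w\perp e$ there is a smooth family $\Sigma_\lambda$, $0\le\lambda\le1$, of diffeomorphisms of the unit sphere such that $\Sigma_0$ is the identity and:*

1. *$\Sigma_1u=u$ if $u\in U(1/20)$;*
2. *$\Sigma_1u=R_wu$ if $\langle w,u\rangle\ge2\delta$ and $\langle e,u\rangle\le4/5$;*
3. *$\Sigma_1u\in U(1/10)$ if $\langle w,u\rangle\le\delta$.*

*The derivatives of $(\lambda,u)\mapsto\Sigma_\lambda^{\pm1}u$ up to order two are bounded by $C_B$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the plane of $e$ and $w$. Consider the quarter circle from $e$ to $-w$ in this plane. Let $\chi\ge0$ be a smooth function on the plane that equals 1 within distance $1/20$ of this arc and vanishes beyond distance $1/10$. Put

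$$X_1(u)=-\tfrac\pi2\chi(\Pi u)\,\Omega_wu .$$

The time-one flow of $X_1$ equals $R_w^{-1}$ on $U(1/20)$. Suppose that $\chi(\Pi u)\ne0$ and $\langle w,u\rangle\ge0$. Then $\langle e,u\rangle>4/5$, and

$$\langle w,X_1(u)\rangle=-\tfrac\pi2\chi(\Pi u)\langle e,u\rangle\le0 .$$

Hence the flow fixes the points of item 2, and it maps $\{\langle w,u\rangle\le\delta\}$ into itself.

Next, let

$$X_2(u)=-\zeta(\langle w,u\rangle)\,(w-\langle w,u\rangle u),$$

where $\zeta\ge0$ is smooth and is positive exactly on $(-1+1/800,\,2\delta)$. This field vanishes if $\|u+w\|\le1/20$ or $\langle w,u\rangle\ge2\delta$. Along its flow, $s=\langle w,u\rangle$ satisfies $\dot s=-\zeta(s)(1-s^2)$. Multiply $\zeta$ by a constant depending only on $B$, so large that the time-one flow takes $\{s\le\delta\}$ into $\{\|u+w\|<1/10\}$.

Finally, put $X_3(u)=\frac\pi2\Omega_wu$. Let $\Sigma_\lambda$ apply the time-$\lambda$ flows of $X_1$, $X_2$ and $X_3$, in this order. Items 1–3 follow because $R_w(-w)=e$.

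The three fields are tangent to the sphere. They and their first two derivatives are bounded on the unit ball by $C_B$, in every dimension. The variational equations and Gronwall's inequality give the last claim. $\square$

For $\ell\ge\Lambda$, define $S(0)=0$ and

$$S(x)=\rho(x)\frac{\Sigma_\lambda\hat x}{\rho(\Sigma_\lambda\hat x)},\qquad\lambda=\big(1-\psi(\rho(x))\big)\,\psi\Big(\frac{\rho(x)}{2A\ell}\Big).$$

The *block* with scale $\ell$ and direction $w$ is $Q=T_\ell\circ S$.

**Lemma 3.** *Every block is a smooth diffeomorphism with $\|Q'\|,\|(Q')^{-1}\|,\|Q''\|\le C_B$. Furthermore:*

1. *$Q$ is the identity on $\{\rho\ge4A\ell\}$, and hence preserves $\{\rho\le4A\ell\}$;*
2. *if $\rho(x)\le A\ell$, then $Qx=y+\ell e$ with $\rho(y)=\rho(x)$, and $y=x$ when also $\rho(x)\ge2$ and $x\in U(1/20)$;*
3. *$Qx=R_wx+\ell e$ if $2\le\|x\|\le A\ell$, $\langle w,\hat x\rangle\ge2\delta$ and $\langle e,\hat x\rangle\le4/5$;*
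4. *$\rho(Qx)=\sigma_\ell(\rho(x))$ if $\rho(x)\ge2$ and $\langle w,\hat x\rangle\le\delta$.*

**Proof.** The map $S$ preserves $\rho$, and its inverse is obtained by replacing $\Sigma_\lambda$ with $\Sigma_\lambda^{-1}$. We have $\lambda=0$ if $\rho\le1$ or $\rho\ge4A\ell$, and $\lambda=1$ if $2\le\rho\le2A\ell$. The first two derivatives of $\lambda$ with respect to $\ln\rho$ are bounded.

Rescaling each dyadic shell to unit size and using Lemma 2, we get $\|S'\|,\|(S')^{-1}\|\le C_B$ and $\|S''\|\le C_B/\max\{1,\rho\}$.

The four items now follow from Lemmas 1 and 2. In item 3, both $x$ and $R_wx$ lie outside $U(1/5)$, so $\rho$ equals the norm at both points. $\square$

Choose mutually orthogonal subspaces $V_1,\dots,V_{B-1}$ of $e^\perp$, each of dimension $d=\lfloor(n-1)/(B-1)\rfloor$, and assume $d\ge2$. Let $J\ge1$ and $P=B^J$.

Write each $i\in\{1,\dots,P\}$ as $i=B^ji'$ with $B\nmid i'$. We call $j$ the *level* of $i$, and $b=i'\bmod B$ its *digit*. Let $Q_i$ be a block with scale $\ell_i=\Lambda^{j+1}$ and a unit direction $w_i\in V_b$. Put

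$$\Phi_k=Q_k\circ\cdots\circ Q_1,\qquad\Phi_0=I,\qquad F=\Gamma\circ\Phi_P. \tag{34}$$

We refer to this system as (34).

**Lemma 4.** *Let $x_k=\Phi_kx$. For all but at most $B$ indices $k$, the block $Q_k$ is an affine isometry near $x_{k-1}$. Consequently, $\|F'\|,\|(F')^{-1}\|,\|F''\|\le C_B$. Moreover, $\|F(0)\|$ does not depend on the directions, and $\ell_P\le\|F(0)\|<2\ell_P$.*

**Proof.** Call $k$ *rigid* if $Q_k$ is an affine isometry near $x_{k-1}$.

*Step 1: if $\|x_i\|<\ell_i/2$, then the indices $1,\dots,i$ are all rigid.*

We use induction on $i$. Let $i$ have level $j$ and digit $b$, and write $\ell=\ell_i$. The indices $i_r=i-rB^j$, for $0\le r<b$, have level $j$ and distinct digits. So the vectors $u_r=w_{i_r}$ are orthonormal. All other indices in $(i-bB^j,i]$ have lower level.

Define $p_0=x_i$ and $p_{r+1}=R_{u_r}^{-1}(p_r-\ell e)$. The rotation $R_{u_r}^{-1}$ takes $-e$ to $u_r$ and fixes $u_0,\dots,u_{r-1}$. Therefore

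$$p_{r+1}=\ell(u_0+\dots+u_r)+y_r,\qquad\|y_r\|<\ell/2 .$$

It follows that

$$\langle u_r,p_{r+1}\rangle>\ell/2>|\langle e,p_{r+1}\rangle|,\qquad\ell/2<\|p_{r+1}\|<B\ell .$$

Thus the conditions of Lemma 3(3) hold strictly at $p_{r+1}$. So $Q_{i_r}$ is an affine isometry near $p_{r+1}$ and maps this point to $p_r$. Blocks of lower level are the identity near $p_{r+1}$, since $\rho(p_{r+1})>0.49\ell>4A\ell/\Lambda$.

All blocks are injective, so the points $p_r$ lie on the orbit of $x$. Hence all indices in $(i-bB^j,i]$ are rigid, and $x_{i-bB^j}=p_b$. If $i-bB^j>0$, this index has higher level and $\|p_b\|<B\ell<\Lambda\ell/2$. The induction hypothesis then applies to it.

*Step 2: after the first nonrigid index.*

Let $i$ be the first nonrigid index, if there is one. By Step 1, $\|x_k\|\ge\ell_k/2$ for every $k\ge i$.

Call $k\ge i$ a *record* if $\ell_k\ge\ell_{k'}$ for all $i\le k'\le k$. At a record, $\rho(x_k)>4A\ell_k/\Lambda$. So every block before the next record is the identity near $x_k$, and only records can be nonrigid. Each level has at most $B-1$ records, because among $B$ consecutive multiples of $B^j$ one has level greater than $j$.

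Let $k$ be the first record with $\ell_k>\ell_i$, if there is one. Since $i$ is nonrigid, $\rho(x_{i-1})\le4A\ell_i$. Lemma 3(1) then gives $\rho(x_{k-1})\le4A\ell_i\le\ell_k/250$. By Lemma 3(2),

$$x_k=y+\ell_ke,\qquad\|y\|\le\ell_k/200,$$

and hence $x_k\in U(1/20)$.

We claim that every later record $k'$ acts as the translation by $\ell_{k'}e$ near the orbit. By induction, its incoming point is $y+se$, where $s$ is the sum of the scales of the records in $[k,k')$. We have

$$\ell_k\le s\le(B-1)\ell_{k'}(1+\Lambda^{-1}+\Lambda^{-2}+\cdots)\le B\ell_{k'} .$$

So this point lies in $U(1/20)$ and has $2<\rho<A\ell_{k'}$. Lemma 3(2) proves the claim. Thus the only possible nonrigid indices are the records at the level of $i$ and the index $k$. There are at most $B$ of them.

*Step 3: the conclusions.*

Near any point, $\Phi_P$ is a composition of affine isometries and at most $B$ blocks. Lemmas 1 and 3 give the bounds on the derivatives of $F$.

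Finally, $Q_1(0)=\ell_1e$. Count records from $i=1$. As in Step 2, each later record translates the orbit of the origin, and the other blocks fix it. Therefore

$$F(0)=\Big(\Lambda^{J+1}+(B-1)\sum_{j=1}^{J}\Lambda^j\Big)e,$$

which proves the last assertion. $\square$

**Theorem 3.** *For every $\eta\in(0,1)$ there are $\kappa_0(\eta)$ and $c_\eta>0$ such that, for all $n\ge4$, $\kappa\ge\kappa_0(\eta)$ and $h\ge1$,*

$$c_\eta\min\{h^{1-\eta},\exp(c_\eta n)\}\le N_{\rm ran}(n,\kappa,h)\le\min\{3(\kappa^2+2h)+2,\ (5\kappa)^n\}.$$

**Proof.** The upper bound is Proposition 2. For the lower bound, choose $B$ such that $\ln B/\ln(8000B)\ge1-\eta$. Consider the system (34) with the $w_i$ independent and uniform on the unit spheres of their subspaces. For $k<P$, define

$$f_k(x)=\tfrac12\big[\sigma_{\ell_P}\circ\cdots\circ\sigma_{\ell_{k+1}}\big(\rho(\Phi_kx)\big)\big]^2 .$$

This function depends only on $w_1,\dots,w_k$.

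Fix the random choices of the method. Simulate $P-1$ queries, answering the $k$-th query $\xi_k$ with the germ of $f_k$. If $f_k$ is not smooth there, give any fixed answer. Then $\xi_k$ depends only on $w_1,\dots,w_{k-1}$.

Let $\mathcal E$ be the event that, for all $1\le k<P$ and $k\le i\le P$, the vector $v=\Phi_{i-1}\xi_k$ is zero or satisfies $\langle w_i,v\rangle<\delta\|v\|$. Each such $v$ is independent of $w_i$. By Proposition 1,

$$\Pr(\mathcal E^c)\le P^2(1-\delta^2)^{(d-1)/2}. \tag{35}$$

Assume that $\mathcal E$ holds. We first show that $\rho(\Phi_k\xi_k)>2$. If $\rho(\Phi_{k-1}\xi_k)\ge2$, this follows from Lemma 3(4). Otherwise Lemma 3(2) gives $\Phi_k\xi_k=y+\ell_ke$ with $\|y\|<3$, and the claim follows again.

Now apply Lemma 3(4) successively for $i=k+1,\dots,P$. Its hypotheses hold strictly at each stage, so they hold in a neighborhood of $\xi_k$. In that neighborhood, $f=f_k$ and

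$$\|F\|\ge\ell_P>\|F(0)\|/2 .$$

By induction on $k$, the simulation is the true run, and none of its $P-1$ queries succeeds.

By Lemma 4, the same rescaling (6) places all these systems in $\mathcal S(n,\kappa_0,C_B\Lambda^J)$, where $\kappa_0$ depends only on $B$. Choose the largest $J\ge1$ such that

$$C_B\Lambda^J\le h,\qquad B^{2J}(1-\delta^2)^{(d-1)/2}\le\tfrac14 .$$

By (35), some fixed system defeats the method with probability at least $\frac34$. Hence $N_{\rm ran}\ge B^J$. By the maximality of $J$,

$$B^{J+1}\ge\min\Big\{(h/C_B)^{\ln B/\ln\Lambda},\ \tfrac12(1-\delta^2)^{-(d-1)/4}\Big\}.$$

Since $d\ge n/B-2$, this gives the stated bound.

If $d<2$ or no such $J$ exists, then $h$ or $n$ is bounded in terms of $B$. The bound then holds trivially for small $c_\eta$. $\square$

## 5. Results

Table 1 collects the bounds. The second and third rows show that randomized global search cannot remove the exponential cost once $\kappa$ is large enough. The third row shows that acceleration can gain at most a factor $O(h^\eta)$ over the gradient method when $\kappa\ge\kappa_0(\eta)$ is fixed and $n\ge c_\eta^{-1}\ln h$.

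**Table 1.** Number of queries needed to halve the residual.

| Methods and oracle | Systems | Lower bound | Upper bound |
|---|---|---|---|
| Deterministic, Gram | $\kappa>1$, $h=\infty$ | $\beta^{(n-1)/4}$ | $Cn^3\beta^{Cn}$ |
| Randomized, merit | $\kappa>1$, $h=\infty$ | $(c\kappa)^{n-1}$ | $(5\kappa)^n$ |
| Randomized, merit | $\kappa\ge\kappa_0(\eta)$, $h\ge1$ | $c_\eta\min\{h^{1-\eta},\exp(c_\eta n)\}$ | $\min\{3\kappa^2+6h+2,\ (5\kappa)^n\}$ |

Table 2 evaluates Theorem 1 and Corollary 1 for several dimensions used in [1]. Its entries are proved bounds rather than experimental counts. Both columns refer to the system that Theorem 1 constructs against a given deterministic method.

**Table 2.** Minimizing (2) compared with applying (4) directly to the system.

| $\kappa$ | $n$ | Gram queries with no decrease of $\Vert F\Vert$ | Evaluations of $F$ by (4) to reach $\Vert F\Vert\le10^{-6}$ |
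|---|---|---|---|
| 1.1 | 30,000 | $\ge10^{7}$ | $\le14$ |
| 1.1 | 250,000 | $\ge10^{61}$ | $\le14$ |
| 1.5 | 1000 | $\ge10^{4}$ | $\le42$ |
| 1.5 | 5000 | $\ge10^{22}$ | $\le42$ |
| 1.5 | 30,000 | $\ge10^{132}$ | $\le42$ |

## 6. Conclusions

A well-conditioned system and the minimization of its merit function have the same solution, but their costs can differ exponentially. Without a bound on $F''$, deterministic methods based on the merit function need exponentially many queries at every fixed condition number above one, even with Newton steps. Randomized methods that see only $f$ need exponentially many above an absolute threshold. With a bound on $F''$ and a large fixed condition number, the plain gradient method is nearly optimal among the latter methods, already in logarithmic dimension.

For the program of [1], this means that no choice of acceleration parameter, hybridization rule or line search for (2) gives a worst-case rate depending only on $m$ and $M$. On the systems of Theorem 1 with $\kappa<2$, Khan's process is effective when it is applied to the residual vector itself.

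Two questions are not settled here. The first is the randomized complexity for fixed $\kappa$ close to one, where Theorems 2 and 3 give no information. The second is the complexity of methods that receive the vectors $F(x)$ themselves, such as Broyden and homotopy methods, to which our lower bounds do not apply.
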